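# UNIQUENESS OF REAL AND COMPLEX LINEAR ICA WITH FINITE VARIANCES: SHORT PROOFS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider independent, non-constant, real or complex sources of finite variance, at most one of them Gaussian. An invertible linear map that keeps them independent must be a scaled permutation. We prove this known theorem by a single contraction estimate for characteristic functions, without densities, Hessians or differential equations. Theis's version of the theorem adds that pairwise independence of the outputs is enough. We prove this as well, by comparing two traces and without appeal to the theorems of Darmois–Skitovitch, Marcinkiewicz or Cramér.

## 1. INTRODUCTION

Independent component analysis (ICA) looks for a linear change of coordinates in which a random vector has independent components. It solves the blind source separation (BSS) problem only if these coordinates are unique up to order and scale. Comon [1] derived this uniqueness for real sources from the Darmois–Skitovitch theorem [3, 15]. The same route covers complex sources [4, 17], for instance through the multivariate theorem of Ghurye and Olkin [7]. It rests on finite differences and the theorems of Marcinkiewicz and Cramér; see [4, 11] and the recent self-contained account [5].

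Two more direct approaches are known. Theis [16, 18] diagonalizes the Hessian of a logarithmic density or characteristic function and solves the resulting differential equation. Hyvärinen, Khemakhem and Monti [8] give a short version of this argument for real sources with twice continuously differentiable log-densities, and indicate a Fourier variant. The other approach, also for real sources, shows that mixing strictly decreases the Wasserstein distance to the Gaussian [9, 12]. It needs the equality case of a transport inequality [10].

We reprove Theorem 3.1 of [18], which concerns non-constant complex sources of finite variance. (Non-constancy is tacit there; see Remark 3.2.) The idea is that, after whitening, the outputs are weighted sums of the sources and the sources are weighted sums of the outputs. Each passage from one to the other shrinks the argument of the characteristic function. The relative deviation from the Gaussian is therefore no larger anywhere than it is arbitrarily close to the origin, where it tends to zero. No logarithm is taken, and there is no local solution to extend and no equality case to analyze.

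A footnote in [18] asserts that pairwise independence of the outputs suffices, but the proof there uses their mutual independence. The proofs of the pairwise statement known to us go through the Darmois–Skitovitch theorem. We give a direct one.

Section 2 fixes notation, Section 3 states the theorem, and Section 4 proves it.

## 2. NOTATION

We write $\mathrm{Gl}(n;\mathbb C)$ for the invertible complex $n\times n$ matrices and $\mathbf A^*$ for the conjugate transpose of $\mathbf A=(a_{jk})$. The relation $\mathbf B\sim\mathbf C$ means that $\mathbf C=\mathbf{BPL}$ for a permutation matrix $\mathbf P$ and an invertible diagonal matrix $\mathbf L$. Thus $\mathbf A\sim\mathbf I$ says that every row and every column of $\mathbf A$ has exactly one non-zero entry.

Arguments $\mathbf t\in\mathbb C^n$ are row vectors, and $\mathbf e_1,\dots,\mathbf e_n$ are the unit row vectors. The Laplacian on $\mathbb C=\mathbb R^2$ is $\Delta=4\,\partial^2/\partial z\,\partial\bar z$.

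A complex random variable is *Gaussian* if its real and imaginary parts are jointly normal, possibly degenerate. For a centered $Y$ with $E|Y|^2<\infty$ and $z\in\mathbb C$, put

$$\varphi_Y(z)=E\,e^{i\operatorname{Re}(zY)},\qquad \gamma_Y(z)=\exp\Big(-\tfrac12E\big[(\operatorname{Re}zY)^2\big]\Big).$$

These are the characteristic functions of $Y$ and of the centered Gaussian with the same second moments. Hence $Y$ is Gaussian exactly when $\varphi_Y=\gamma_Y$. The function $\varphi_Y$ is $C^2$, and Taylor's formula gives

$$\varphi_Y(z)-\gamma_Y(z)=o(|z|^2)\qquad(z\to0).\tag{1}$$

## 3. INDETERMINACIES OF COMPLEX ICA

In the linear BSS model one observes $\mathbf X=\mathbf{AS}$, where the mixing matrix $\mathbf A$ and the sources $S_1,\dots,S_n$ are unknown. Reordering or rescaling the sources can be absorbed into $\mathbf A$. The theorem says that no other ambiguity remains.

**Theorem 3.1 (Separability).** *Let $\mathbf A\in\mathrm{Gl}(n;\mathbb C)$. Let $S_1,\dots,S_n$ be independent, non-constant complex random variables with $E|S_k|^2<\infty$, at most one of them Gaussian. Suppose that the components of $\mathbf X=\mathbf{AS}$ are*

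*(a) independent, or merely*

*(b) pairwise independent.*

*Then $\mathbf A\sim\mathbf I$.*

Case (a) is the statement displayed in [18], and case (b) is its footnote. Neither densities nor circularity are assumed, and real sources and matrices are included. In [18] a variable counts as Gaussian as soon as its real and imaginary parts are separately normal, so the hypothesis on Gaussian components made there implies ours.

For the BSS model, suppose that $\mathbf W$ is invertible and $\mathbf{WAS}$ has pairwise independent components. The theorem gives $\mathbf{WA}\sim\mathbf I$, that is, $\mathbf W^{-1}\sim\mathbf A$.

**Remark 3.2.** The wording in [18] admits one constant source, but the proof there takes the covariance to be invertible. That assumption is necessary: if $S_2=0$ and $S_1$ is not Gaussian, then $(S_1+S_2,S_2)$ has independent components.

Only the column of the constant source can fail in this way. If exactly one source is constant, then $\operatorname{Cov}(\mathbf X)$ is diagonal of rank $n-1$, so exactly one $X_j$ is constant. Row $j$ of $\mathbf A$ then vanishes outside that column. Deleting this row and column leaves an invertible matrix to which Theorem 3.1 applies.

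## 4. PROOF

Case (a) needs only Lemma 4.2 and the reduction in Section 4.3. Section 4.2 serves case (b).

**Definition 4.1.** *A unitary matrix is* fully mixing *if all its entries have modulus less than $1$.*

Rows and columns of a unitary matrix are unit vectors. In a fully mixing matrix each of them therefore has at least two non-zero entries.

### 4.1 A characterization of Gaussians

The next lemma adapts the iteration behind Pólya's characterization of the normal law [14] to a family of variables. The quantity $\varepsilon$ in its proof is a localized form of the Fourier metric of Gabetta, Toscani and Wennberg [6].

**Lemma 4.2.** *Let $\mathcal Y$ be a finite family of centered, square-integrable complex random variables, and let $0<\rho<1$. Suppose that every $Y\in\mathcal Y$ is a finite sum $Y=\sum_l c_lY_l$ with independent $Y_l\in\mathcal Y$, where $\sum_l|c_l|^2=1$ and all $|c_l|\le\rho$. Then every $Y\in\mathcal Y$ is Gaussian.*

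*Proof.* For $r>0$ put

$$\varepsilon(r)=\max_{Y\in\mathcal Y}\ \sup_{0<|z|\le r}\frac{|\varphi_Y(z)-\gamma_Y(z)|}{|z|^2}.$$

By (1), $\varepsilon(r)$ is finite and tends to $0$ as $r\to0$. If $Y=\sum_lc_lY_l$ as above, independence gives

$$\varphi_Y(z)=\prod_l\varphi_{Y_l}(c_lz),\qquad\gamma_Y(z)=\prod_l\gamma_{Y_l}(c_lz).$$

All factors have modulus at most $1$. So for $|z|\le r$,

$$|\varphi_Y(z)-\gamma_Y(z)|\le\sum_l\big|\varphi_{Y_l}(c_lz)-\gamma_{Y_l}(c_lz)\big|\le\varepsilon(\rho r)\sum_l|c_lz|^2=\varepsilon(\rho r)\,|z|^2 .$$

Hence $\varepsilon(r)\le\varepsilon(\rho r)\le\varepsilon(\rho^2r)\le\dots\to0$, and $\varphi_Y=\gamma_Y$. □

### 4.2 A substitute for the Darmois–Skitovitch theorem under pairwise independence

If the outputs are only pairwise independent, the sources are no longer known to be sums of independent outputs. Here we do use second derivatives, as in [8, 16, 18, 19], but only along the coordinate axes, where pairwise independence controls them.

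The trace comparison below is akin to Lukacs's argument for the independence of sample mean and sample variance [13]. The coefficient estimate that follows it is Carathéodory's.

**Lemma 4.3.** *Let $\mathbf A$ be a fully mixing $n\times n$ matrix. Let $f_1,\dots,f_n:\mathbb C\to[0,\infty)$ be $C^2$ functions with $f_k(0)=0$ and $\Delta f_k(0)=1$. Suppose that $F(\mathbf t)=\sum_kf_k((\mathbf{tA})_k)$ satisfies*

$$F(u\mathbf e_j+v\mathbf e_l)=F(u\mathbf e_j)+F(v\mathbf e_l)\qquad(j\ne l;\ u,v\in\mathbb C).\tag{2}$$

*Then each $f_k$ is a quadratic form on $\mathbb R^2$.*

*Proof.* By the chain rule,

$$\mathbf H(\mathbf t):=\Big(4\frac{\partial^2F}{\partial t_j\,\partial\bar t_l}(\mathbf t)\Big)_{j,l}=\mathbf A\mathbf D(\mathbf t)\mathbf A^*,\qquad\mathbf D(\mathbf t):=\operatorname{diag}\big(\Delta f_k((\mathbf{tA})_k)\big).$$

In particular $\mathbf H(0)=\mathbf I$. Fix $j$ and $u$, evaluate at $\mathbf t=u\mathbf e_j$, and put $\lambda=H_{jj}$. For $l\ne j$, equation (2) gives $H_{jl}=0$ and $H_{ll}=H_{ll}(0)=1$.

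Row $j$ of the identity $\mathbf{HA}=\mathbf{AD}$ now reads $\lambda a_{jk}=a_{jk}D_{kk}$. So $D_{kk}=\lambda$ for the $m\ge2$ indices $k$ with $a_{jk}\ne0$. For the other indices, $D_{kk}=\Delta f_k(0)=1$. Since $\mathbf H$ and $\mathbf D$ have the same trace,

$$\lambda+(n-1)=m\lambda+(n-m),$$

and therefore $\lambda=1$. Thus $\Delta f_k(ua_{jk})=1$ for all $j$, $k$ and $u$. No column of $\mathbf A$ is zero, so $\Delta f_k\equiv1$.

It follows that $f_k(z)-|z|^2/4$ is harmonic on $\mathbb C$ and vanishes at $0$. It therefore equals $\operatorname{Re}\sum_{p\ge1}b_pz^p$ for an everywhere convergent series. On the circle $|z|=r$ the function $f_k$ is non-negative and has mean $r^2/4$, so

$$|b_p|\,r^p=\Big|\frac1\pi\int_0^{2\pi}f_k(re^{i\theta})\,e^{-ip\theta}\,d\theta\Big|\le\frac{r^2}2 .$$

Letting $r\to0$ gives $b_1=0$, and letting $r\to\infty$ gives $b_p=0$ for $p\ge3$. □

We apply this lemma twice, first to the Fourier transform and then to the Laplace transform. The exclusion of zeros is a customary step in characterization proofs [11]. The passage between the two transforms is borrowed from the usual proof of Cramér's theorem [2].

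**Lemma 4.4.** *Let $\mathbf A$ be fully mixing, and let $S_1,\dots,S_n$ be independent and centered with $E|S_k|^2=1$. If the components of $\mathbf X=\mathbf{AS}$ are pairwise independent, then every $S_k$ is Gaussian.*

*Proof.* Put $\Phi(\mathbf t)=E\,e^{i\operatorname{Re}(\mathbf{tX})}=\prod_k\varphi_{S_k}((\mathbf{tA})_k)$. Pairwise independence gives

$$\Phi(u\mathbf e_j+v\mathbf e_l)=\varphi_{X_j}(u)\,\varphi_{X_l}(v)\qquad(j\ne l).\tag{3}$$

*There are no zeros.* Suppose that some $\varphi_{X_j}(u)=\prod_k\varphi_{S_k}(ua_{jk})$ has a zero, and take a zero $u$ of least modulus. Then $\varphi_{S_k}(ua_{jk})=0$ for some $k$. Choose $l\ne j$ with $a_{lk}\ne0$, and let

$$\mathbf t=(1-\delta)u\,\mathbf e_j+\delta u\,\frac{a_{jk}}{a_{lk}}\,\mathbf e_l .$$

Then $(\mathbf{tA})_k=ua_{jk}$, so $\Phi(\mathbf t)=0$. For small $\delta>0$, however, neither factor on the right of (3) vanishes at this point. Hence no $\varphi_{X_j}$ has a zero. As no column of $\mathbf A$ is zero, no $\varphi_{S_k}$ has one either.

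*Fourier transform.* The functions $f_k=-\log|\varphi_{S_k}|$ are now finite, non-negative and $C^2$. By (1),

$$f_k(z)=\tfrac12E\big[(\operatorname{Re}zS_k)^2\big]+o(|z|^2),\tag{4}$$

so $f_k(0)=0$ and $\Delta f_k(0)=E|S_k|^2=1$. The associated function $F=-\log|\Phi|$ satisfies (2) because of (3). By Lemma 4.3, each $f_k$ is a quadratic form. If $S_k'$ is an independent copy of $S_k$, then $S_k-S_k'$ has characteristic function $|\varphi_{S_k}|^2=e^{-2f_k}$, and so is Gaussian.

*Laplace transform.* Let $M_k(z)=E\,e^{\operatorname{Re}(zS_k)}$. Jensen's inequality gives $M_k\ge1$, and

$$M_k(z)M_k(-z)=E\,e^{\operatorname{Re}(z(S_k-S_k'))}<\infty .$$

So $M_k$ is finite everywhere, hence smooth. The functions $\log M_k$ are non-negative and also have the expansion (4). The associated function $F(\mathbf t)=\log E\,e^{\operatorname{Re}(\mathbf{tX})}$ satisfies (2) by pairwise independence. By Lemma 4.3 and this expansion,

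$$\log M_k(z)=\tfrac12E\big[(\operatorname{Re}zS_k)^2\big].$$

Thus $S_k$ has the moment generating function of a Gaussian, and is Gaussian. □

**Remark 4.5.** The hypothesis $f_k\ge0$ in Lemma 4.3 cannot be dropped. Take $n=3$, $a_{jk}=e^{2\pi ijk/3}/\sqrt3$ and $f_k(z)=|z|^2/4+\operatorname{Re}z^3$. Then

$$F(\mathbf t)=\tfrac14|\mathbf t|^2+\tfrac1{\sqrt3}\operatorname{Re}\big(t_1^3+t_2^3+t_3^3+6t_1t_2t_3\big),$$

which satisfies (2). So the identities obtained by differentiating (2) do not by themselves settle case (b) over $\mathbb C$.

### 4.3 Proof of Theorem 3.1

We begin with the usual whitening [1, 18]. The matrix $\operatorname{Cov}(\mathbf S)$ is diagonal, and it is positive definite because no source is constant. So $\operatorname{Cov}(\mathbf X)=\mathbf A\operatorname{Cov}(\mathbf S)\mathbf A^*$ is positive definite, and it is diagonal by pairwise independence. Center all $S_k$ and $X_j$ and scale them to variance $1$. This changes neither the hypotheses nor the positions of the zeros of $\mathbf A$, and it gives $\mathbf{AA}^*=\mathbf I$.

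An entry $a_{jk}$ of modulus $1$ is the only non-zero entry in its row and in its column. Delete all such rows and columns, together with the corresponding $X_j$ and $S_k$. If nothing remains, then $\mathbf A\sim\mathbf I$.

Otherwise we are left with a system $\mathbf X=\mathbf{AS}$ of the same kind in which $\mathbf A$ is fully mixing. It has at least two sources.

In case (a), the equations $\mathbf X=\mathbf{AS}$ and $\mathbf S=\mathbf A^*\mathbf X$ show that the family of all remaining $S_k$ and $X_j$ satisfies the hypothesis of Lemma 4.2, with $\rho=\max|a_{jk}|<1$. In case (b), Lemma 4.4 applies.

Either way all remaining sources are Gaussian. This contradicts the assumption that at most one is. □

## 5. CONCLUSION

For non-constant sources of finite variance and an invertible mixing matrix, separability follows from whitening and the inequality $\varepsilon(r)\le\varepsilon(\rho r)$. The argument is the same over $\mathbb R$ and $\mathbb C$. If the outputs are only pairwise independent, a trace comparison and a Liouville-type estimate take the place of this inequality. Both arguments depend on whitening, so they do not reach sources of infinite variance or models with more sources than outputs. For those, see the finite-difference approach of [4, 5, 11].
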